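# Task Vector Retrieval from Any Prompt Format, with a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) of factual relations often works by adding a **task vector** to the representation of the query. Bu et al. (2025) modeled this with a softmax transformer that has layer normalization and a residual stream. Their main theorem states that training on question–answer (QA) data retrieves the task vector up to a constant cosine, while training on ICL prompts contaminates it with low-level features.

We study the same model and algorithm with a large vocabulary and a small attention initialization. We prove that all three of their training formats retrieve the task vector with cosine $1-\varepsilon$, so the negative half of their theorem is false as stated. With $K$ tasks, $\tilde O(K)$ ICL prompts suffice. For questions of length $M$ and small steps, QA training needs order $K\sqrt M$ samples, so the separation runs in the opposite direction. Around this scale we determine the learning curve at every iteration, prove convergence to a global minimizer, and locate a sharp threshold for the test loss, at $N\approx0.57K\sqrt M$ in the low-noise case.

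## 1 Introduction

Given the prompt `Peru Lima Kenya Nairobi Norway`, a language model answers `Oslo`. Probing studies find that it compresses the demonstrations into a task vector (Hendel et al., 2023; Todd et al., 2024). For some relations, it then adds this vector to the query (Merullo et al., 2024).

**Role of the Training Format.** Bu et al. (2025) gave an optimization theory for this mechanism. Their Theorem 3.2 has two halves. After training on $N\gtrsim KK'/M$ QA sentences, where $K'$ is the number of task-irrelevant tokens, the attention output has cosine $\Theta(1)$ with the task vector and $o(1)$ with every other concept. After training on ICL-type prompts, it also has cosine $\Theta(1)$ with a low-level concept.

> **Research Question 1.** Does the training format decide whether the task vector is retrieved?

**Cost of Retrieval.** An unspecified constant cosine does not determine the prediction: we will see that the answer is wrong below cosine $0.37$. The sample bound also grows with the vocabulary and has no matching lower bound.

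> **Research Question 2.** How accurately is the task vector retrieved, and from how many samples?

Our contributions are the following.

1. **Retrieval from every format** (Theorem 3.2). Gradient descent on all three weight matrices reaches cosine $1-\varepsilon$, with small or large value steps. The format enters the sample bound through one number, the *dilution* $\rho$ of the task signal in the prompt. The bound depends only logarithmically on the vocabulary and the dimension.
2. **The learning curve** (Theorem 3.3). When the number of samples per task is well below $\rho^2$, we give the test cosine in closed form for all iterations and prove global convergence.
3. **A sharp threshold** (Proposition 3.4). With small steps, the test loss drops from nearly $1$ to nearly $0$ at $N\approx0.57K\rho$. This makes ICL-type training more sample-efficient than QA training.

**Remark 1.1 (Scope).** Our hypotheses do not contain those of Bu et al. We need a larger vocabulary and dimension, a smaller attention initialization, and longer and less noisy test prompts. ICL-type training prompts must have logarithmically many demonstrations. The query and key matrices are trained, but we prove that attention stays nearly uniform, so retrieval here is the work of the value matrix.

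### 1.1 Related Work

**Task Vector Mechanism.** Bu et al. (2025) is the closest work. The data model, architecture and algorithm below are theirs, with concept geometry motivated by Park et al. (2024). Dong et al. (2025) and Yan et al. (2026) study task vectors in other synthetic settings. We know of no later improvement of the retrieval theorem in this model.

**Storage and Retrieval of Factual Knowledge.** Nichani et al. (2025) analyze factual recall through associative memories. Vasudeva et al. (2026) and Huang et al. (2026) show that fine-tuning on ICL sequences can teach a model to access stored facts. This agrees with our positive result, but their models start with the facts already stored, whereas ours starts from random weights.

**Normalization and Benign Overfitting.** The stabilization of large steps by scale invariance is due to Arora et al. (2019) and Cai et al. (2019). Feature learning in one large step appears in Ba et al. (2022) and Damian et al. (2022). We expand the weights over nearly orthogonal training inputs, as is common in the study of benign overfitting (Cao et al., 2022; Frei et al., 2022). Magen et al. (2024) study that phenomenon for attention.

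## 2 Problem Design and Intuition

**Notation.** We write $|v|$ for the Euclidean norm, $\hat v=v/|v|$, and $\|\cdot\|$ for the operator norm. Constants in $O(\cdot)$ are absolute, and $O(r)$ may denote a vector of norm $O(r)$.

### 2.1 Hierarchical Data Modeling

**Concept Vectors.** The *basis vectors* are task vectors $a_1,\dots,a_K$, low-level vectors $b_1,\dots,b_K$, and fillers $\nu_1,\dots,\nu_{K'}$. They are orthonormal in $\mathbb R^d$.

**Tokens.** Each prompt has a task $k$, uniform in $[K]$. A word and its label are
$$\sum_{l\in\mathcal X}(0.1a_l+y_lb_l)+\xi,\qquad \sum_{l\in\mathcal Y}(a_l+y_lb_l)+\xi'.$$
The sets $\mathcal X,\mathcal Y$ contain $k$, and contain each other index independently with probability $1/K$. We call these other indices *distractors*. The signs $y_l$ are independent and uniform. Sets and signs are drawn afresh for each pair.

A *prefix* of length $M\ge1$ has $a_k$ at a uniform position and independent uniform fillers elsewhere, with noise added to every token. All noise vectors are independent $\mathcal N(0,\sigma_p^2I)$.

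**Prompt Formats.** Let $m\in\{0,M\}$. A prompt of format $(J,m)\ne(0,0)$ has $J$ demonstrations, each made of a prefix of length $m$, a word and a label. It ends with one more prefix and a query word $x$. If the query has sign $y$ on task $k$, the target is $(a_k+yb_k)/\sqrt2$. When $m=M$, the demonstration labels may instead be the clean vectors $a_k+y_kb_k$; our proofs cover both conventions.

**Dilution.** Let $z_1,\dots,z_L$ be the tokens before the query. Let $F$ of them be fillers and $L'$ of them carry noise. Apart from noise, the coefficient of $a_k$ in $\sum_l z_l$ is $\kappa=1.1J+(J+1)\mathbf 1\{m\ge1\}$. Define
$$\rho^2=1+\frac{F+L'\sigma_p^2d}{\kappa^2}.$$

| Format | $(J,m)$ | $\rho^2$ |
|---|---|---|
| QA | $(0,M)$ | $M(1+\sigma_p^2d)$ |
| Word–label ICL | $(J,0)$ | $1+O(\sigma_p^2d/J)$ |
| QA-ICL | $(J,M)$ | $1+O(M(1+\sigma_p^2d)/J)$ |

### 2.2 Residual-Layernorm Transformer Model

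The model computes
$$\pi=\operatorname{softmax}\big((z_l^\top W_K^\top W_Qx)_{l\le L}\big),\qquad h_0=W_V\sum_l\pi_lz_l,\qquad h=\hat h_0+x .$$
The logits are $u\cdot h$ for $u$ in a dictionary $\mathcal U$. It consists of the fillers and, for each $k$, the normalizations of $a_k\pm b_k$, $0.1a_k\pm b_k$, $\pm b_k$ and $a_k$.

**Training Setup.** The matrices $W_Q,W_K$ start with independent $\mathcal N(0,\sigma_0^2)$ entries, and $W_V$ with independent $\mathcal N(0,\sigma_1^2)$ entries. We run full-batch gradient descent on the mean cross-entropy of $N$ independent prompts. The step is $\eta$ for $W_Q,W_K$ and $\eta q_V$ for $W_V$. These are the displayed loss and the updates of Algorithm 1 in Bu et al. (2025). Put
$$n=\frac NK,\qquad \beta=\frac{\eta q_V}{K\sigma_1^2d}.$$
Thus $n$ is the number of samples per task and $\beta$ is the scale-free value step.

**Test Setup.** Test prompts have their own format $(J^\star,m^\star)$, context length $L^\star$ and noise level $\sigma_\star$. The test loss is the probability that the target does not have the largest logit.

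## 3 Theoretical Results

Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. Let $C\ge\varepsilon^{-c_0}$, where $c_0$ is a large absolute constant. Put
$$\Lambda=\log(NLd/\delta),\qquad Q=C^2KM(\sqrt\Lambda+\sigma_p\sqrt d).$$

**Condition 3.1.**

1. $K\ge C$, $\;K'\ge CKM^2$ and $d\ge CK^2M\Lambda$.
2. $N\ge CK\Lambda$, and either $J=0$ or $J\ge C\Lambda$.
3. $KM\Lambda(\sigma_p+\sigma_p^2\sqrt d)\le1/C$.
4. $\sigma_0\sqrt d\le Q^{-7}$ and $\eta+\sigma_1^2d/q_V\le Q^{-6}\log\frac1{\sigma_0^2d}$.

Item 3 follows from $\sigma_p\le d^{-1/2}$, which Bu et al. assume, once $d\ge(2CKM\Lambda)^2$. For large $d$ it allows $\sigma_p$ of order nearly $d^{-1/4}$. Item 4 has the form of their lower bound on $q_V$, with a polynomial in place of a constant. For any $\eta,q_V,\sigma_1$, it holds when $\sigma_0$ is small enough.

For $p\in(0,1)$, call a test distribution *$p$-admissible* if
$$J^\star\ge C(1+m^\star)(1+\sigma_\star^2d)\log\tfrac8p,\qquad \sigma_\star\le\sigma_p+d^{-1/2},\qquad\sigma_\star^2\log\tfrac{L^\star d}p\le\tfrac1C .$$
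For a test prompt with task $k$, call $h_0$ *pure* if $|\cos(h_0,e)|\le\varepsilon$ for every basis vector $e\neq a_k$.

**Theorem 3.2 (Task Vector Retrieval).** *Assume Condition 3.1, with any of the three training formats, and suppose that*
$$n+\beta\ge C\rho .$$
*With probability at least $1-\delta$, there is $T\le1+C\rho/\beta$ such that the following hold for every $p$ and every $p$-admissible test distribution.*

* *For each $t\le T$, the output $h_0^{(t)}$ is pure with probability at least $1-p$.*
* *With probability at least $1-p$, the output $h_0^{(T)}$ is pure, $\cos(h_0^{(T)},a_k)\ge1-\varepsilon$, and the prediction is correct.*

*If $\beta\ge C\rho$, then $T=1$. If in addition training is on QA sentences and testing is on word–label prompts, the requirement $K'\ge CKM^2$ can be weakened to $K'\ge CM$.*

For fixed $\varepsilon$ and $\sigma_p\le d^{-1/2}$, the conclusions compare as follows.

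| | Bu et al. (2025) | Theorem 3.2 |
|---|---|---|
| Cosine with $a_k$ | $\Theta(1)$ | $\ge1-\varepsilon$ |
| Word–label training | stated to fail | succeeds with $N=O(K\Lambda)$ |
| QA-ICL training | stated to fail | succeeds with $N=O(K\sqrt{M/J}+K\Lambda)$ |
| QA training | $N\gtrsim KK'/M$ | $N=O(K\sqrt M+K\Lambda)$ |
| QA training, large steps | not covered | $N=O(K\Lambda)$ |
| Iterations to test loss $p$ | $O(dM\log(1/p)/\beta)$ | $1+O(\rho/\beta)$ |

**The Claimed Failure of ICL Training.** Algorithm 1 of Bu et al. stops when the test loss reaches its tolerance. With tolerance $p$, Theorem 3.2 shows that it stops by time $T$ on ICL-type data and that every iterate is pure on all but a fraction $p$ of test prompts. As $\varepsilon$ and $p$ are arbitrary, this contradicts the first part of their Theorem 3.2.

The two sets of hypotheses are compatible, with one caveat. The upper bound on $q_V$ printed in their Condition 3.1 is negative, so it must be dropped or read in absolute value. Under either reading, both conditions can be met: fix the sizes, then $\sigma_p,\sigma_1,q_V$, and finally take $\sigma_0$ and $\eta$ small. Their argument uses a constant relative imbalance between signs (their Appendix D.2). The actual imbalance is $O(\sqrt{\Lambda/n})$.

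The next theorem shows that the term $K\sqrt M$ is necessary for small steps.

**Theorem 3.3 (Learning Curve).** *Assume Condition 3.1, with any training format. Suppose that $\rho\ge C\Lambda$, $n\le\rho^2/C$ and $\beta\le n/C$. Put*
$$A_t=\frac n{\sqrt2\rho}\tanh\frac{\beta t}n .$$
*With probability at least $1-\delta$, the following hold.*

* *The parameters converge to a global minimizer of the training loss. In the limit, $\hat h_0$ is within $\varepsilon$ of the target on every training prompt.*
* *For every $t\ge0$ and every $p$-admissible test distribution, with probability at least $1-p$ the output is pure and*
$$\Big|\cos(h_0^{(t)},a_k)-\frac{A_t}{\sqrt{1+A_t^2}}\Big|\le\varepsilon .$$

Hybrid vectors $(a_k\pm b_k)/\sqrt2$ therefore do appear on the training prompts, even under QA training. In this regime they do not carry over to test prompts at any iteration.

Define
$$c_\star=\frac{\sqrt{1.01}-1.1/\sqrt2}{1/\sqrt2-0.1/\sqrt{1.01}}\approx0.3739,\qquad\theta_\star=\frac{\sqrt2\,c_\star}{\sqrt{1-c_\star^2}}\approx0.5701 .$$

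**Proposition 3.4 (Test Loss Threshold).** *Fix $\omega>0$ and take $\varepsilon$ small enough in terms of $\omega$. On the event of Theorem 3.3, for every $p$-admissible test distribution:*

* *if $N\le(\theta_\star-\omega)K\rho$, the test loss is at least $1-p$ at every iteration;*
* *if $N\ge(\theta_\star+\omega)K\rho$, the test loss is at most $p$ at all sufficiently late iterations.*

When $\sqrt M\gg\Lambda$, small-step training thus fails at every iteration on $K\sqrt M/2$ QA sentences, yet succeeds on $O(K\Lambda)$ word–label prompts.

## 4 Proof Idea

While attention is nearly uniform, prompt $i$ acts as one vector $g_i=\kappa^{-1}\sum_lz_{i,l}$ of length about $\rho$. Two such vectors have inner product about $1$ if they share a task and about $0$ otherwise. Averaging the targets within a task cancels their low-level parts, in every format.

**Main Challenges.** Normalization makes the gradient singular at zero, and the value step may be large. The model can also memorize individual prompts. We show that, despite this, the rescaled value matrix $W_t$ satisfies
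$$W_ta_k\approx A_ta_k+\phi_tW_0a_k$$
for explicit scalars $A_t,\phi_t$. Retrieval means $A_t\gg\phi_t$.

### 4.1 Linear Growth

If $\rho$ or $\beta$ is large, $A_t$ reaches order $1/\varepsilon$ before the gradients change appreciably (Lemma C.1).

### 4.2 Nonlinear Alignment

Otherwise $(A_t,\phi_t)$ follows a nonlinear recursion. The product that bounds $1+A_t/\phi_t$ from below also bounds the growth of errors, up to a fixed power. This keeps $C$ polynomial in $1/\varepsilon$ (Lemma C.2).

### 4.3 Saturation

If $n\ll\rho^2$, each training output rotates to its own target, and learning stops. Each sample then contributes its target, with weight about $1/\rho$, to $W_ta_k$. Hence $A_\infty=n/(\sqrt2\rho)$ (Lemma D.1).

Appendix E turns these descriptions into test guarantees.

## 5 Conclusion, Limitations, and Future Work

Under Condition 3.1, all three formats teach the model to retrieve task vectors, at a sample cost governed by dilution.

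Outside the range of Theorem 3.3, we control training only up to the retrieval time. We do not treat strongly non-uniform attention, short ICL prompts, or small-step training with $K'\ll KM^2$. The simulations of Bu et al. use $K=2$ and lie outside our conditions. It remains open whether faster attention learning lowers the $K\sqrt M$ threshold.

## A Preliminary Lemmas

We prove the results with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon$ below a small absolute constant. Rescaling $\varepsilon$ and increasing $c_0$ gives the stated forms. Put
$$\tau=C^{-1/10},\qquad Z=\frac Q{CK},\qquad W_t=\frac{W_V^{(t)}}{\sigma_1\sqrt d}.$$
By the choice of $c_0$, $\tau$ is smaller than every fixed power of $\varepsilon$ used below. Every format satisfies $\kappa\ge\max(J,1)$, $1\le L/\kappa\le3M$ and $F/\kappa\le M$.

Sample $i$ has task $k_i$, query $x_i$, query sign $y_i$ and target $u_i$. Let $I_k=\{i:k_i=k\}$. Write
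$$g_i=\kappa^{-1}\sum_lz_{i,l}=a_{k_i}+c_i+o_i,$$
where $c_i$ lies in the span of all $a_l,b_l$ and $o_i$ is orthogonal to that span. With $G_{ij}=(a_{k_i}+c_i)\cdot(a_{k_j}+c_j)$, we have $g_i\cdot g_j=G_{ij}+o_i\cdot o_j$.

**Lemma A.1 (Concentration).** *With probability at least $1-\delta$, the following hold for all indices.*

* **(D1)** *$\big||I_k|-n\big|\le\tau n$ and $|\sum_{i\in I_k}y_i|\le\tau n$.*
* **(D2)** *$|c_i|\le\tau^2$ and $\sum_j|G_{ij}|=O(n)$. Also $\sum_j|e\cdot g_j|=O(n)$ for each basis vector $e$.*
* **(D3)** *$\sum_{j\ne i}|o_i\cdot o_j|=O(n/C+\Lambda|g_i|)$.*
* **(D4)** *$(1-\tau)\rho^2\le|g_i|^2\le d/K^2$. All but $\tau n$ samples in each $I_k$ are* typical, *meaning $|g_i|^2\le(1+\tau)\rho^2$.*
* **(D5)** *$(L/\kappa)|z_{i,l}|\le Z$, $|x_i|\le Z$, and $|u\cdot x_i|\le2$ for $u\in\mathcal U$.*
* **(D6)** *$\|W_0\|\le3$ and $\|W_Q^{(0)}\|,\|W_K^{(0)}\|\le3\sigma_0\sqrt d$. For $u\in\mathcal U$ and $w,w'$ among the vectors $a_k,g_i,o_i$,*
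$$|u\cdot W_0w|\le\tau|w|,\qquad|W_0w\cdot W_0w'-w\cdot w'|\le\tau|w||w'|.$$

*Proof.* We take a union bound over polynomially many events in $N,L,d$. Besides Gaussian tail bounds, we use Chernoff's bound in this form: a sum of independent variables in $[0,b]$ with total mean $\mu$ is at most $2\mu+O(b\Lambda)$.

Item (D1) follows from Bernstein's inequality and $n\ge C\Lambda$. Item (D5) holds because each token has $O(\Lambda)$ concepts, while its noise has norm $O(\sigma_p\sqrt d)$ and dictionary coordinates $O(\sigma_p\sqrt\Lambda)$. For (D6), condition on the data. The norm bounds are standard for Gaussian matrices, and the relative deviations are $O(\sqrt{\Lambda/d})$.

The noise in $g_i$ is $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=L'\sigma_p^2/\kappa^2\le3M\sigma_p^2$. Its coordinate along each basis vector is $O(\varsigma\sqrt\Lambda)=O(1/(CK))$.

*(D2).* If $J=0$, then $c_i$ consists of noise alone. If $J\ge C\Lambda$, the context has $O(J)$ distractor occurrences, and $O(J/K+\Lambda)$ of them belong to any given concept. Its signs on $b_{k_i}$ sum to $O(\sqrt{J\Lambda})$. In both cases, the basis coordinates of $c_i$ have $\ell_1$ norm $O(1)$ and $\ell_\infty$ norm $O(C^{-1/2})$. Hence $|c_i|=O(C^{-1/4})\le\tau^2$.

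For $e\in\{a_k,b_k\}$, the samples in $I_k$ contribute $O(n)$ to $\sum_j|e\cdot g_j|$. Distractors contribute $O(Jn+\Lambda)/\kappa$, and noise contributes $O(n/C)$. For a filler $e$, the sum is $O(NM/K'+\Lambda+n/C)$. All these bounds are $O(n)$. The $\ell_1$ bound on $c_i$ then gives $\sum_j|G_{ij}|=O(n)$.

*(D3).* Write $o_i=f_i+\xi_i$, where $f_i$ is the filler part and $\xi_i$ is the projected noise. The $\ell_1$ and $\ell_\infty$ norms of $f_i$ are at most $M$ and $O(M/K'+\Lambda)$, so $|f_i|^2=O(M\Lambda)$. By item 3 of Condition 3.1,
$$|f_i\cdot\xi_j|,\qquad|\xi_i\cdot\xi_j|\ \ (i\ne j),\qquad\big||\xi_i|^2-\varsigma^2(d-2K)\big|$$
are all $O(1/(CK))$. In particular, $|f_i|=O(|g_i|)$.

Given $f_i$, the sum $\sum_{j\ne i}f_i\cdot f_j$ has one independent term in $[0,|f_i|]$ for each filler occurrence. Its mean is at most $NM^2/K'\le n/C$. Chernoff's bound gives (D3).

*(D4).* The preceding estimates and $K\varsigma^2=O(1/C)$ give
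$$|g_i|^2=\rho^2+\big(|f_i|^2-F/\kappa^2\big)+O(\tau^2).$$
The bracket comes from repeated fillers. It is nonnegative, with mean at most $M^2/K'\le\rho^2/C$. By Markov's inequality it exceeds $\tau^2\rho^2$ with probability at most $\tau^2$. By Chernoff's bound this happens for at most $\tau n$ samples per task. Finally, $|g_i|^2=O(M\Lambda+M\sigma_p^2d)\le d/K^2$. ∎

From now on we work on this event.

**Lemma A.2 (Averaging).** *Fix $k$. Let $\alpha_j=a_k\cdot g_j$, or let $\alpha_j=G_{ij}$ for some $i\in I_k$. Let $\theta_j=O(1)$ be real numbers with $\theta_j=\theta+O(\tau)$ for typical $j\in I_k$. Then*
$$\frac1n\sum_j\alpha_j\theta_ja_{k_j}=\theta a_k+O(\tau),\qquad\frac1n\sum_j\alpha_j\theta_ju_j=\frac{\theta a_k}{\sqrt2}+O(\tau),\qquad\frac1n\sum_j\alpha_j\theta_j\frac{o_j}{|g_j|}=O(\tau).$$
*The last estimate needs only $\theta_j=O(1)$.*

*Proof.* By (D2), $\sum_j|\alpha_j|=O(n)$ and $|\alpha_j-\mathbf 1\{k_j=k\}|\le3\tau^2$. For $l\ne k$, the numbers $n^{-1}\sum_{j\in I_l}|\alpha_j|$ are therefore each $O(\tau^2)$ and sum to $O(1)$. Their squares sum to $O(\tau^2)$. By orthogonality, these tasks contribute $O(\tau)$ to the first two sums. Task $k$ gives the main terms by (D1) and (D4).

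By (D3), the squared norm of the third sum is at most
$$\frac{O(1)}{n^2}\sum_j|\alpha_j|\Big(1+\sum_{j'\ne j}\frac{|o_j\cdot o_{j'}|}{|g_j|}\Big)=O\Big(\frac{1+n/C+\Lambda}n\Big)=O(1/C).\qquad∎$$

## B Detailed Gradients

For $|w|\le1$, put
$$\ell_i(w)=-u_i\cdot(w+x_i)+\log\sum_{u\in\mathcal U}e^{u\cdot(w+x_i)},\qquad r_i=-\nabla\ell_i .$$

**Lemma B.1.** *On the unit ball, $|r_i-u_i|\le\tau$ and $r_i$ is $\tau$-Lipschitz.*

*Proof.* By (D5), all logits lie in $[-3,3]$, so each softmax weight is at most $e^6/|\mathcal U|$. Also $\sum_{u\in\mathcal U}uu^\top\preceq7I$. The second moment of $u$ under the softmax thus has norm at most $7e^6/|\mathcal U|\le\tau^2$. This bounds the squared norm of the mean, which is $u_i-r_i$. It also bounds the covariance, which is $-\nabla r_i$. ∎

Define
$$g_i^t=\frac L\kappa\sum_l\pi^t_{i,l}z_{i,l},\qquad v_i^t=W_tg_i^t,\qquad\psi_i(v)=\frac{(I-\hat v\hat v^\top)\,r_i(\hat v)}{|v|},\qquad\psi_i^t=\psi_i(v_i^t).$$
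The loss of sample $i$ is $\ell_i(\hat v_i^t)$. Let $\Sigma_i^t$ be the covariance of its context tokens under $\pi_i^t$. The chain rule gives
$$W_{t+1}=W_t+\frac\beta n\sum_i\psi_i^t(g_i^t)^\top,$$
$$W_Q^{(t+1)}=W_Q^{(t)}+\eta W_K^{(t)}D_t,\qquad W_K^{(t+1)}=W_K^{(t)}+\eta W_Q^{(t)}D_t^\top,\qquad D_t=\frac L{\kappa N}\sum_i\Sigma_i^tW_t^\top\psi_i^tx_i^\top .$$
Put $B_t=W_K^{(t)\top}W_Q^{(t)}$ and $\Psi_t=\max_i|\psi_i^t|$, and let
$$U_t=\beta\sum_{s<t}\Psi_s,\qquad\gamma_i^t=\frac\beta n\sum_{s<t}\psi_i^s,\qquad\widetilde W_t=W_0+\sum_i\gamma_i^tg_i^\top .$$
Note that $|\gamma_i^t|\le U_t/n$ and $\|W_t\|\le3+KZU_t$.

Call training *regular up to $t$* if $|v_i^s|\ge1/4$ and $U_s\le CZ$ for all $i$ and all $s<t$.

**Lemma B.2 (Control of Attention).** *If training is regular up to $t$, then:*

1. *$\|B_s\|\le9Q^{-7}$ and $|g_i^s-g_i|\le Q^{-4}$ for $s\le t$;*
2. *$\|W_t-\widetilde W_t\|_F\le\tau U_t$;*
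3. *for $s<t$,*
$$v_i^{s+1}=v_i^s+\frac\beta n\sum_j(g_i\cdot g_j)\psi_j^s+O(\tau\beta\Psi_s).\tag{1}$$

*Proof.* For $s<t$ we have $\Psi_s\le8$ and $\|W_s\|\le2QZ$. By (D5), $\|D_s\|\le Z^3\|W_s\|\Psi_s\le2QZ^4\Psi_s$. Since $\eta/\beta=K\sigma_1^2d/q_V$, for $t\ge1$ we have
$$\eta\sum_{s<t}\Psi_s\le\frac\eta\beta U_{t-1}+8\eta\le Q\Big(\eta+\frac{\sigma_1^2d}{q_V}\Big).$$
Item 4 of Condition 3.1 now gives $\sum_{s<t}\eta\|D_s\|\le\frac14\log\frac1{\sigma_0^2d}$.

Both attention matrices have norm at most
$$\chi_s=3\sigma_0\sqrt d\prod_{s'<s}(1+\eta\|D_{s'}\|).$$
Hence $\|B_s\|\le\chi_s^2\le9\sigma_0\sqrt d\le9Q^{-7}$ for $s\le t$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $|g_i^s-g_i|\le2Z^3\|B_s\|\le Q^{-4}$. This proves part 1. Part 2 follows from $\|W_t-\widetilde W_t\|_F\le KU_tQ^{-4}$.

For part 3, write
$$v_i^{s+1}-v_i^s=(W_{s+1}-W_s)g_i^{s+1}+W_s(g_i^{s+1}-g_i^s).$$
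The first term differs from the sum in (1) by at most $2KZQ^{-4}\beta\Psi_s\le\tau\beta\Psi_s$. For the second, the updates give $\|B_{s+1}-B_s\|\le2\eta\|D_s\|\chi_{s+1}^2$. Its norm is therefore at most
$$2QZ\cdot2Z^3\|B_{s+1}-B_s\|\le144Q^2Z^8\sigma_0\sqrt d\,\eta\Psi_s .$$
Now use $\eta\le2\beta KQ^{-6}\log\frac1{\sigma_0\sqrt d}$, $\sigma_0\sqrt d\le Q^{-7}$ and $KZ^8\le Q^8$. The bound becomes $O(Q^{-3}\log Q)\beta\Psi_s\le\tau\beta\Psi_s$. ∎

**Definition B.3.** Let $A,\phi\ge0$ with $H=\sqrt{A^2+\phi^2}\ge1$. Iterate $t$ has *profile* $(A,\phi)$ if training is regular up to $t$, $\tau U_t=O(\varepsilon H)$, and
$$\widetilde W_ta_k=Aa_k+\phi W_0a_k+O(\varepsilon H)\qquad\text{for all }k.$$

## C Training Dynamics: Retrieval

### C.1 Linear Growth

**Lemma C.1.** *Suppose that $\beta\ge\rho/\varepsilon$, or that $\rho\ge\varepsilon^{-3}$ and $n\ge C\rho/2$. Let $T=\lceil\rho/(\varepsilon\beta)\rceil$. Every $t\le T$ has profile $\big(t\beta/(\sqrt2\rho),\,1\big)$.*

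*Proof.* We claim that $|v_i^t-W_0g_i|\le\varepsilon|g_i|$ for all $i$ and all $t<T$. At $t=0$ this follows from Lemma B.2.

Suppose the claim holds for all $s<t$, where $t\le T$. By (D6) and Lemma B.1,
$$\psi_j^s=\frac{u_j+O(\varepsilon)}{|g_j|}\qquad(s<t).\tag{2}$$
Thus $U_s=O(s\beta/\rho)=O(1/\varepsilon)$ for $s<t$, and training is regular up to $t$.

If $1\le t<T$, then $\beta<\rho/\varepsilon$, so the second hypothesis holds. Sum (1), separate the term $j=i$, and apply (D2) and (D3):
$$|v_i^t-v_i^0|=O(t\beta)\Big(\frac{|g_i|}n+\frac{n+\Lambda|g_i|}{n\rho}\Big)=O\Big(\frac1\varepsilon\Big)\Big(\frac\rho n+\frac1\rho+\frac\Lambda n\Big)|g_i|=O(\varepsilon^2)|g_i| .$$
This proves the claim.

For $t\le T$, apply (2) and Lemma A.2 with $\theta_j=\rho/|g_j|$ to get
$$\widetilde W_ta_k=W_0a_k+\frac{t\beta}\rho\Big(\frac{a_k}{\sqrt2}+O(\varepsilon)\Big).$$
Finally, $U_t=O(t\beta/\rho)=O(H)$. ∎

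### C.2 Nonlinear Alignment

**Lemma C.2.** *Suppose that $\rho<\varepsilon^{-3}$ and $\beta<\varepsilon^{-4}$. There is $T\le C/\beta$ such that every $t\le T$ has a profile $(A_t,\phi_t)$, and $\phi_T\le\varepsilon A_T$.*

*Proof.* **The scalar recursion.** Start from $(A_0,\phi_0)=(0,1)$ and set
$$R_t^2=A_t^2+\phi_t^2+\rho^2-1,\qquad\lambda_t=\frac\beta{\sqrt2R_t^2},$$
$$(A_{t+1},\phi_{t+1})=\Big(1-\frac{\lambda_tA_t}{R_t}\Big)(A_t,\phi_t)+(\lambda_tR_t,0).$$
Since $A_t^2+\phi_t^2\le R_t^2$, the sequence $A_t$ is nondecreasing. For the same reason, the increment has nonnegative inner product with $(A_t,\phi_t)$ and norm at most $\lambda_tR_t$. Hence
$$A_t^2+\phi_t^2\ge1,\qquad R_t\le R_{t+1}\le(1+\lambda_t)R_t .$$

The first step gives $\phi_1=1$ and $R_1^2=\rho^2+\beta^2/(2\rho^2)\ge\sqrt2\beta$. So $\lambda_t\le1/2$ for $t\ge1$, and $\phi_t$ is positive and nonincreasing. Therefore
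$$\frac{A_{t+1}}{\phi_{t+1}}=\frac{A_t}{\phi_t}+\frac{\lambda_tR_t}{\phi_{t+1}}\ge\frac{A_t}{\phi_t}+\frac{\lambda_t}{\sqrt2}\Big(1+\frac{A_t}{\phi_t}\Big).$$
With $P_t=\prod_{s<t}(1+\lambda_s/\sqrt2)$, we obtain $1+A_t/\phi_t\ge P_t$ and $R_t\le\rho P_t^2$.

Let $T$ be the first time at which $A_t/\phi_t\ge1/\varepsilon$. It is finite: otherwise $P_t$ and $R_t$ would be bounded, so $\lambda_t$ would be bounded below, forcing $P_t\to\infty$. By minimality of $T$,
$$P_T\le(1+1/\varepsilon)(1+\beta)\le\varepsilon^{-6},\qquad T\beta=\sqrt2\sum_{t<T}\lambda_tR_t^2\le2R_T^2P_T\le\varepsilon^{-37}.\tag{3}$$

**Reference outputs.** Put
$$\bar v_i^t=A_ta_{k_i}+\phi_tW_0a_{k_i}+W_0o_i,\qquad R_{i,t}^2=R_t^2+(|g_i|^2-\rho^2)_+ .$$
The sequence $R_{i,t}$ is nondecreasing in $t$ and is at least $\max(R_t,|g_i|)$. For typical $i$ it equals $(1+O(\tau))R_t$. By (D2), (D4) and (D6),
$$|\bar v_i^t|=(1+O(\tau))R_{i,t},\qquad u_i\cdot\bar v_i^t=A_t/\sqrt2+O(\tau R_{i,t}).\tag{4}$$

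Let $\psi_j^\circ(v)=(I-\hat v\hat v^\top)u_j/|v|$. Then
$$R_t\psi_j^\circ(\bar v_j^t)=\theta_ju_j-\theta_j'\frac{A_ta_{k_j}+\phi_tW_0a_{k_j}}{R_t}-\theta_j''\frac{W_0o_j}{|g_j|},$$
where
$$\theta_j=\frac{R_t}{|\bar v_j^t|},\qquad\theta_j'=\frac{R_t^2\,(u_j\cdot\bar v_j^t)}{|\bar v_j^t|^3},\qquad\theta_j''=\frac{\theta_j'|g_j|}{R_t}.$$
By (4), all three are $O(1)$. For typical $j$, $\theta_j=1+O(\tau)$ and $\theta_j'=A_t/(\sqrt2R_t)+O(\tau)$.

**Error propagation.** Let $E_t=\max_i|v_i^t-\bar v_i^t|/R_{i,t}$. By (D2) and Lemma B.2, $E_0=O(\tau)$.

Suppose that $t<T$ and $E_s\le1/4$ for all $s\le t$. Then $|v_i^s|\ge R_{i,s}/2$ and $U_s=O(s\beta)$. By (3), training is regular up to $t+1$.

The Jacobian of $\psi_j^\circ$ at $v$ has norm $O(|v|^{-2})$, and the segment from $v_j^t$ to $\bar v_j^t$ stays at distance at least $R_{j,t}/2$ from zero. With Lemma B.1, this gives
$$\psi_j^t=\psi_j^\circ(\bar v_j^t)+O\big((\tau+E_t)/R_t\big).$$
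For either choice of weights in Lemma A.2, it follows that
$$\frac\beta n\sum_j\alpha_j\psi_j^t=(A_{t+1}-A_t)a_k+(\phi_{t+1}-\phi_t)W_0a_k+O\Big(\frac{\beta(\tau+E_t)}{R_t}\Big).\tag{5}$$
By (D3) and $|\psi_j^t|=O(1/|g_j|)$, the remaining part of the sum in (1) is
$$\frac\beta n\sum_j(o_i\cdot o_j)\psi_j^t=O(\beta)\Big(\frac{|g_i|}n+\frac1C+\frac{\Lambda|g_i|}n\Big)=O(\beta\tau|g_i|).$$
Insert both estimates into (1), with $\alpha_j=G_{ij}$, and divide by $R_{i,t+1}$:
$$E_{t+1}\le(1+O(\lambda_t))E_t+O(\beta\tau).$$
By (3),
$$E_{t+1}\le O(\tau)(1+T\beta)P_T^{O(1)}\le\tau\varepsilon^{-O(1)}\le1/4,$$
which closes the induction.

Finally, sum (5) over time with $\alpha_j=a_k\cdot g_j$. The total error is $\tau\varepsilon^{-O(1)}\le\varepsilon$. Also $\tau U_t=O(\tau T\beta)\le\varepsilon$. This gives the profiles. ∎

## D Training Dynamics: Saturation

**Lemma D.1.** *Under the hypotheses of Theorem 3.3, every $t\ge0$ has profile $(A_t,1)$, with $A_t$ as in that theorem. The parameters converge to a global minimizer, at which $\hat v_i=u_i+O(\tau)$ for all $i$.*

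*Proof.* Put $\mu=\beta/n\le1/C$ and $w_i^t=v_i^t/|g_i|$, so that $\psi_i^t=\psi_i(w_i^t)/|g_i|$. By (D2)–(D4),
$$\sum_{j\ne i}\frac{|g_i\cdot g_j|}{|g_i||g_j|}=O\Big(\frac n{\rho^2}+\frac\Lambda\rho\Big)=O(1/C).$$
If training is regular up to $t+1$, equation (1) therefore becomes
$$w_i^{t+1}=w_i^t+\mu\,\psi_i(w_i^t)+O\big(\mu\tau\max_j|\psi_j(w_j^t)|\big).\tag{6}$$

**The minimizers.** Let $w_i^*$ minimize $\ell_i$ on the unit sphere. Then $w_i^*=\pm r_i(w_i^*)/|r_i(w_i^*)|=\pm u_i+O(\tau)$. The function $\ell_i(w)+u_i\cdot w$ is $\tau$-Lipschitz, so comparison with $w=u_i$ rules out the minus sign. By Lemma B.1, for unit $w$,
$$(I-ww^\top)r_i(w)=(I-ww^\top)w_i^*+O(\tau|w-w_i^*|).\tag{7}$$

**Contraction.** Let $\Delta_t=\max_i|\hat w_i^t-w_i^*|$. We prove by induction that
$$|w_i^t|\in[1/2,2],\qquad\Delta_t\le\tfrac32(1-\mu/40)^t.\tag{8}$$
By (D6) and Lemma B.2, $|w_i^0|=1+O(\tau)$ and $\Delta_0=\sqrt2+O(\tau)$.

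Assume (8) up to time $t$. By (7), $|\psi_j(w_j^s)|=O(\Delta_s)$ for $s\le t$. Hence
$$U_s=O\big((n/\rho)\min(1,\mu s)\big)\qquad(s\le t+1).\tag{9}$$
As $n/\rho\le\rho/C\le Z$, training is regular up to $t+1$, and (6) applies.

Write $w=\hat w_i^t$, $\Delta=|w-w_i^*|$ and $\mu'=\mu/|w_i^t|^2\in[\mu/4,4\mu]$. Normalizing (6), and using (7) and $\mu\le\tau$, gives
$$\hat w_i^{t+1}=w+\mu'(I-ww^\top)w_i^*+O(\mu\tau\Delta_t),\qquad|w_i^{t+1}|=|w_i^t|+O(\mu\tau\Delta_t).$$
We have $|(I-ww^\top)w_i^*|^2=\Delta^2(1-\Delta^2/4)\ge\frac7{16}\Delta^2$. Consequently,
$$\big|w+\mu'(I-ww^\top)w_i^*-w_i^*\big|^2=\Delta^2-(2\mu'-\mu'^2)\big|(I-ww^\top)w_i^*\big|^2\le(1-\mu/10)\Delta^2 .$$
Thus $\Delta_{t+1}\le(1-\mu/20+O(\mu\tau))\Delta_t\le(1-\mu/40)\Delta_t$. Since $\mu\sum_{s\le t}\Delta_s\le60$, we also have $|w_i^{t+1}|=1+O(\tau)$. This proves (8).

It follows that $\sum_t\Psi_t<\infty$ and, by the bounds in Lemma B.2, that the increments of all three matrices are summable. In the limit, $v_i\ne0$ and $\hat v_i=w_i^*$. Every term of the training loss is then at its minimum.

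**The trajectory.** By (D6) and $1/\rho\le\tau$, there is a unit vector $e_i\perp u_i$ with
$$e_i=w_i^0+O(\tau)=W_0o_i/|g_i|+O(\tau).$$
The curve $Y_i(s)=\tanh(s)u_i+\operatorname{sech}(s)e_i$ solves $Y'=u_i-(u_i\cdot Y)Y$ with $Y_i(0)=e_i$. Since $|w_i^t|=1+O(\tau)$, equation (6) reads
$$w_i^{t+1}=w_i^t+\mu\big(u_i-(u_i\cdot w_i^t)w_i^t\big)+O(\mu\tau).$$

Set $\zeta_t=(w_i^t-w_i^0)-(Y_i(\mu t)-e_i)$. The vector field is bounded and $O(1)$-Lipschitz on the ball of radius $2$, so
$$\zeta_0=0,\qquad|\zeta_{t+1}|\le(1+O(\mu))|\zeta_t|+O(\mu\tau).$$
Hence $|\zeta_t|=O(\tau\mu t)e^{O(\mu t)}$. This is at most $\varepsilon\min(1,\mu t)$ while $\mu t\le40\log(1/\varepsilon)$. At later times, (8) shows that $w_i^t=u_i+O(\varepsilon)$, and the same holds for $Y_i(\mu t)$. Therefore $\zeta_t=O(\varepsilon\tanh\mu t)$ for all $t$.

Now sum (6). Its error terms total $O(\tau\tanh\mu t)$, and $1-\operatorname{sech}s\le\tanh s$ for $s\ge0$. We obtain
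$$|g_i|\gamma_i^t=\tanh(\mu t)\big(u_i+O(\varepsilon)\big)-(1-\operatorname{sech}\mu t)\frac{W_0o_i}{|g_i|}.$$
Lemma A.2 with $\theta_j=\rho/|g_j|$ gives
$$\widetilde W_ta_k=W_0a_k+\frac n\rho\tanh(\mu t)\Big(\frac{a_k}{\sqrt2}+O(\varepsilon)\Big).$$
Together with (9), this is the claimed profile. ∎

## E Test Loss Convergence

We use Bernstein's inequality in Hilbert space, a consequence of Pinelis (1994, Theorem 3.4). If $X_j$ are independent centered vectors with $|X_j|\le b$ and $\sum_j\mathbb E|X_j|^2\le V$, then
$$\mathbb P\Big(\Big|\sum_jX_j\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2br}\Big).$$

**Lemma E.1.** *Let iterate $t$ have profile $(A,\phi)$, and put $c=A/H$. For a $p$-admissible test prompt with task $k$, the following hold with probability at least $1-p$.*

1. *$u\cdot\hat h_0=c\,(u\cdot a_k)+O(\varepsilon)$ for all $u\in\mathcal U$.*
2. *For an absolute constant $c_1$, the prediction is correct if $c\ge c_\star+c_1\varepsilon$, and wrong if $c\le c_\star-c_1\varepsilon$.*

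*Proof.* **Bounds on the value matrix.** Put $S=1+U_t$, so that $\tau S=O(\varepsilon H)$. From $|\gamma_j^t|\le U_t/n$, (D2), (D4) and Lemma B.2,
$$|W_te|=O(S)\ \text{ for every basis vector }e,\qquad\|W_t\|_F=O(S\sqrt d).$$

Let $\bar\nu=\frac M{K'}\sum_l\nu_l$. The filler part of $g_j$ has inner product at most $M^2/K'\le1/(CK)$ with $\bar\nu$. Each basis coordinate of its noise is $O(\sigma_p\sqrt{M\Lambda})$. The same bound holds along the fixed direction $\bar\nu$, and we include these $N$ further Gaussian events in the union bound of Lemma A.1. Since $|\bar\nu|=M/\sqrt{K'}\le\tau$, we get $|g_j\cdot\bar\nu|=O(1/(CK))$. Hence $|W_t\bar\nu|=O(\tau S)$.

**The uniform average.** Let $g$ be the sum of the test context tokens divided by its coefficient $\kappa^\star\ge J^\star$. For some $\vartheta,\vartheta'\in[0,1]$,
$$\mathbb E[g\mid k]=a_k+\frac\vartheta K\sum_{l\ne k}a_l+\vartheta'\bar\nu .$$
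By the profile, $W_t$ maps the middle term to a vector of norm $O(H/\sqrt K+\varepsilon H)=O(\varepsilon H)$.

Apart from noise, $\kappa^\star W_t(g-\mathbb E[g\mid k])$ is a sum of independent centered vectors of norm $O(S)$. There is one for each demonstration sign on task $k$, one for each filler, and one for each demonstration and concept $l\ne k$. Terms of the last kind have variance $O(S^2/K)$. The total variance is thus $O(S^2J^\star(1+m^\star))$. By Bernstein's inequality and admissibility, the sum divided by $\kappa^\star$ is $O(\tau S)$ with probability at least $1-p/4$.

The noise in $g$ has coordinate variance $O(\sigma_\star^2(1+m^\star)/J^\star)$. By Gaussian concentration, with probability at least $1-p/4$ its image under $W_t$ has norm
$$O\Big(\sigma_\star\|W_t\|_F\sqrt{(1+m^\star)\log(8/p)/J^\star}\Big)=O(\tau S).$$

**Attention.** With probability at least $1-p/4$, every test token has norm at most $\sqrt{2K}+\sigma_p\sqrt d+2\le\sqrt KZ$. Replacing uniform weights by the attention weights then changes $g$ by at most $2K^{3/2}Z^4\|B_t\|\le Q^{-3}$. Since $\|W_t\|\le QS$, the output changes by $O(\tau S)$.

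Thus $h_0$ is a positive multiple of $Aa_k+\phi W_0a_k+O(\varepsilon H)$. By (D6), this vector has norm $(1+O(\varepsilon))H$, and $|u\cdot W_0a_k|\le\tau$. Part 1 follows.

**Decoding.** With probability at least $1-p/4$, the query noise has inner product at most $\varepsilon$ in absolute value with every dictionary vector. Let $y$ be the query sign. Up to $O(\varepsilon)$, the logits are:

| Token, before normalization | Logit |
|---|---|
| target $a_k+yb_k$ | $(1.1+c)/\sqrt2$ |
| query word $0.1a_k+yb_k$ | $\sqrt{1.01}+0.1c/\sqrt{1.01}$ |
| $a_k$ | $0.1+c$ |
| any other token | at most $\sqrt{1.01}$ |

For $c\in[0,1]$, the first row exceeds the third by at least $0.38$, and the second is at least the fourth. The first minus the second is an affine function of $c$ with slope above $0.6$ and root $c_\star$. This proves part 2. ∎

**Proof of Theorem 3.2.** There are three cases.

* If $\beta\ge\rho/\varepsilon$, Lemma C.1 applies with $T=1$.
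* If $\beta<\rho/\varepsilon$ and $\rho\ge\varepsilon^{-3}$, then $n\ge C\rho-\beta\ge C\rho/2$, and Lemma C.1 applies again.
* Otherwise $\rho<\varepsilon^{-3}$ and $\beta<\varepsilon^{-4}$, and Lemma C.2 applies.

In each case $T\le1+C\rho/\beta$, every $t\le T$ has a profile, and $\phi_T=O(\varepsilon A_T)$. All basis vectors belong to $\mathcal U$, so Lemma E.1 gives both conclusions.

For the last assertion, let $\beta\ge C\rho$, $J=0$, $m^\star=0$ and $K'\ge CM$. Then $T=1$, and the test prompt has no fillers. The argument therefore uses none of (D3), the filler case of (D2), the third estimate of Lemma A.2, and the bound on $W_t\bar\nu$. The only other uses of $K'$ are the inequalities $M/K'\le1$ and $M^2/K'\le\rho^2/C$ in Lemma A.1. Both still hold, because $\rho^2\ge M$. ∎

**Proof of Theorem 3.3.** Combine Lemma D.1 with part 1 of Lemma E.1. ∎

**Proof of Proposition 3.4.** The function $A/\sqrt{1+A^2}$ is strictly increasing and equals $c_\star$ at $A=\theta_\star/\sqrt2$. The sequence $A_t$ increases to $N/(\sqrt2K\rho)$.

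In the first case, $A_t/\sqrt{1+A_t^2}$ stays below $c_\star$ by a margin depending only on $\omega$. In the second, it exceeds $c_\star$ by such a margin as soon as $\sqrt2A_t\ge\theta_\star+\omega/2$. Take $c_1\varepsilon$ below these margins and apply part 2 of Lemma E.1. ∎
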